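# A MASTER THEOREM FOR TENSOR PROGRAMS THAT ARE NONLINEAR IN THEIR WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The NE⊗ORT Master Theorem of Littwin & Yang (2023) gives the infinite-width limit of programs that process gradients entrywise. The random weights themselves may be used only linearly, in matrix-vector products. We prove a Master Theorem for programs that may also form $n^{-1/2}\sum_\beta\psi(\omega_{\alpha\beta},x_\alpha,x_\beta)$ and its transpose, where $\omega_{\alpha\beta}$ is a weight, not necessarily Gaussian, and $x$ was computed from the same weights. We show: 1) For pseudo-Lipschitz $\psi$, under a nondegeneracy condition that every NE⊗ORT program satisfies, all scalars converge almost surely at rate $n^{-1/2+\epsilon}$. 2) For $\psi$ of linear growth, with no nondegeneracy condition and with jumps allowed, they converge at a polynomial rate, and no single exponent works for all such programs. As applications we obtain the $\mu$ limits of weight-dependent optimizers and of networks pruned by data-dependent scores.

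## 1 INTRODUCTION

A Tensor Program is a finite computation on vectors of length $n$, and a Master Theorem describes it as $n\to\infty$. Littwin & Yang (2023), henceforth LY, added an instruction that applies a nonlinearity to tuples of neurons. Their Theorem 5.4 states that, for Gaussian matrices and pseudo-Lipschitz nonlinearities, every scalar converges almost surely at rate $n^{-1/2+\epsilon}$. This gives the infinite-width limits of Adam.

That nonlinearity never sees a weight. Many practical operations combine a weight with the two neurons it joins. Pruning, for example, keeps a weight when its magnitude times a data-dependent score exceeds a threshold. The pruned matrix has dependent entries and is correlated with the vectors it later multiplies. We extend the Master Theorem to such computations.

**Key Technical Contribution:** Gaussian conditioning is unavailable at finite width, because the information revealed about the weights is no longer linear. Instead we add a little noise to each line and bound the likelihood of the whole execution against that of $n$ independent limit neurons. This bound needs no regularity of the nonlinearities. Regularity is used only to compare the noisy execution with the true one.

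**Our Contributions:**

1. We add the instruction WEIGHTSUM and give its limit calculus. The Gaussian variable of the usual calculus becomes a Gaussian field evaluated at the neuron's own state.
2. We prove its Master Theorem (Theorem 5.5). The first part contains Theorem 5.4 of LY, including the rate. The second part allows degenerate covariances and discontinuous functions of the weights.
3. We show that, in the second part, neither a universal rate exponent nor a universal moment above the second is possible (Proposition 5.6).

**Paper Organization:** Sections 2 and 3 cover earlier work and notation. Section 4 illustrates the results on MLPs. Section 5, which can be read independently of Section 4, states the main theorem. Section 6 sketches the proof, and the appendix gives all proofs in full.

## 2 RELATED WORK

The closest results are LY and its extended version, Yang & Littwin (2023). The latter follows Golikov & Yang (2022) in allowing non-Gaussian matrices when the nonlinearities are smooth. Recent work gives Wasserstein rates (Agazzi et al., 2026; Mosig García, 2026), a central limit theorem for a subclass of programs (Wen et al., 2026), and an instruction for attention scores (Zhu & Li, 2027). Non-Gaussian state evolution for first-order methods is developed by Han (2024), Lovig et al. (2025) and Dandi et al. (2026). In all of these, the random matrix acts linearly.

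Cabana & Touboul (2018) study diffusions with interactions $\sum_jJ_{ij}b(X_i,X_j)$, and a state-dependent Gaussian field already appears in their limit. They assume Gaussian $J$, bounded Lipschitz $b$, nonzero noise and a short time horizon, and they do not use $J^\top$. Dembo et al. (2021) prove universality for linear interactions, and their Remark 1.4 asks about state-dependent ones. Wide pruned networks are studied at initialization by Hayou et al. (2021) and through graphons by Pham et al. (2026).

Several of our tools are borrowed. Averaging the likelihood of a noisy trajectory over the disorder goes back to Ben Arous & Guionnet (1995) and is also the method of Dembo et al. Tilting followed by Fourier analysis is how Barvinok & Hartigan (2012) count matrices with given margins. Removing degeneracy by a small perturbation is standard in message passing (Javanmard & Montanari, 2013). Our frozen program is the parallel program of LY. We also use band-limited majorants in the style of Beurling and Selberg, and a bracketing condition from empirical process theory (Ossiander, 1987).

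## 3 PRELIMINARIES

**Notation:** Euclidean norms are written $|\cdot|$. For a list $\mathbf x$ of vectors in $\mathbb R^n$, $\mathbf x_\alpha$ lists their $\alpha$-th coordinates, and $\|\mathbf x\|^2=\frac1n\sum_\alpha|\mathbf x_\alpha|^2$. A function is *pseudo-Lipschitz* if $|f(u)-f(u')|\le C(1+|u|+|u'|)^C|u-u'|$. We write
$$\operatorname{osc}_\delta f(u)=\sup_{|u'-u|\le\delta}|f(u')-f(u)|.$$
If $f$ also has a weight argument $\omega$, that argument is held fixed. All nonlinearities are Borel, so these suprema are universally measurable. Constants $C,c>0$ may change from line to line.

**MLPs in the $\mu$ Parameterization:** For an input $\xi$, let
$$h^1=W^1\xi,\qquad x^l=\phi(h^l),\qquad h^l=W^lx^{l-1}\ \ (2\le l\le L),\qquad f=\tfrac1nv^\top x^L .$$
The entries of $W^1$ and $v$ are iid standard Gaussian. As in LY, these two layers stay fixed and the batch size is one. Initially $W^l=w^l/\sqrt n$, where $w^l$ has iid entries with mean 0, variance 1 and all moments.

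Put $dh^l=n\,\partial f/\partial h^l$. At step $t$, with sample $\xi_t$ and loss derivative $\mathcal L_t'$, let $g^l_t=\mathcal L'_t\,dh^l_tx_t^{l-1\top}$ and update entrywise by
$$W^l_{t+1}=W^l_t-\tfrac1nQ_t(g^l_0,\dots,g^l_t).\tag{1}$$
We assume that $\phi'$ is bounded and Lipschitz and that the loss has a pseudo-Lipschitz derivative.

**Limit Variables:** $Z^x$ denotes the random variable describing a typical coordinate of $x$, and $\mathring\theta$ the limit of a scalar $\theta$. We write $Z$ for the collection of all limit variables and $Z'$ for an independent copy. The expectation $\mathbb E'$ is over $Z'$ and an independent weight, with $Z$ held fixed.

## 4 WEIGHT-DEPENDENT TRAINING OF AN MLP

### 4.1 OPTIMIZERS THAT READ THE WEIGHTS

Let $\omega_{\alpha\beta}$ collect the initial weights $w^l_{\alpha\beta}$ and any iid noise attached to entry $(\alpha,\beta)$. Allow $Q_t$ in Eq. (1) to depend on $\omega_{\alpha\beta}$. Examples are Adam applied to gradients with added noise, and step sizes proportional to $|w^l_{\alpha\beta}|$.

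**Theorem 4.1.** *Suppose $Q_t(\cdot\,;\omega)$ is pseudo-Lipschitz of fixed degree, and that its constant and $Q_t(0;\omega)$ have all moments. Then for all $t,\xi$ and $\epsilon>0$,*
$$n^{1/2-\epsilon}\big(f_t(\xi)-\mathring f_t(\xi)\big)\to0\quad\text{a.s.},$$
*where $\mathring f_t$ is the usual $\mu$ limit for Gaussian weights and the update functions $\bar Q_t=\mathbb E_\omega Q_t(\cdot\,;\omega)$.*

### 4.2 FEATURE LEARNING AFTER PRUNING

Now let the weights be Gaussian. Run forward and backward passes on finitely many inputs, producing vectors $\mathbf x$. Keep, and then train, only the weights for which
$$M^l_{\alpha\beta}=\mathbf 1\{|w^l_{\alpha\beta}|\,\mathsf s^l(\mathbf x_\alpha,\mathbf x_\beta)>1\}$$
equals one, where $\mathsf s^l\ge0$ is Lipschitz. This includes fixed-threshold versions of Wanda (Sun et al., 2024), and of SNIP (Lee et al., 2019) with clipped signals in the score.

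**Theorem 4.2.** *Suppose each $Q_t$ is bounded and Lipschitz, as for Adam. For every depth, $t$ and $\xi$, there are a deterministic $\mathring f_t(\xi)$ and $c>0$ such that $n^c(f_t(\xi)-\mathring f_t(\xi))\to0$ a.s.*

*For $L=2$, suppose the score is $\mathsf s(v_\alpha,h^2_\alpha(\xi_*),x^1_\beta(\xi_*))$ for one input $\xi_*$. Write $X_\xi=Z^{x^1(\xi)}$ and assume $q=\mathbb EX_{\xi_*}^2>0$. Let $H\sim\mathcal N(0,q)$ be independent of $Z^v$, and set*
$$M=\mathbf 1\{|w|\,\mathsf s(Z^v,H,X'_{\xi_*})>1\},\qquad\Gamma(\xi,\tilde\xi)=\mathbb E'[w^2MX'_\xi X'_{\tilde\xi}].$$
*Given $(Z^v,H)$, the pruned preactivations $Z^{h^2_0(\xi)}$ are Gaussian with mean $\Gamma(\xi,\xi_*)H/q$ and covariance $\Gamma(\xi,\tilde\xi)-\Gamma(\xi,\xi_*)\Gamma(\tilde\xi,\xi_*)/q$. With $\mathring g_s=\mathring{\mathcal L}'_sZ^v\phi'(Z^{h^2_s(\xi_s)})X'_{\xi_s}$,*
$$Z^{h^2_{t+1}(\xi)}=Z^{h^2_t(\xi)}-\mathbb E'\big[M\,Q_t(\mathring g_0,\dots,\mathring g_t)X'_\xi\big],\qquad\mathring f_t(\xi)=\mathbb E\big[Z^v\phi(Z^{h^2_t(\xi)})\big].$$

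In Theorem 4.1 the dependence on the weights averages out. Here it does not: each neuron has its own kernel $\Gamma$.

## 5 A TENSOR PROGRAM FOR WEIGHT-DEPENDENT COMPUTATION

### 5.1 PROGRAMS

**Definition 5.1.** Fix a law $\nu$ on a Euclidean space. A program starts from initial vectors, initial scalars and weights $(\omega_{\alpha\beta})_{\alpha,\beta\le n}$. Each of its finitely many lines uses the earlier vectors $\mathbf x$ and scalars $\Theta$ in one of three ways.

- **TENSOR** produces $x_\alpha=n^{-r}\sum_{\beta_1,\dots,\beta_r}\psi(\mathbf x_\alpha,\mathbf x_{\beta_1},\dots,\mathbf x_{\beta_r};\Theta)$, with $r\ge0$.
- **TENSORMOMENT** produces the average of such an expression over $\alpha$.
- **WEIGHTSUM** produces
$$y_\alpha=\frac1{\sqrt n}\sum_\beta\psi(\omega_{\alpha\beta},\mathbf x_\alpha,\mathbf x_\beta;\Theta)\quad\text{or}\quad y_\alpha=\frac1{\sqrt n}\sum_\beta\psi(\omega_{\beta\alpha},\mathbf x_\alpha,\mathbf x_\beta;\Theta),$$
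where $\int\psi(\omega,a,b;\Theta)\,d\nu(\omega)=0$ for all $a,b,\Theta$. We call these the row and column *orientations*.

The first two instructions are those of LY. Their MATMUL is the case where $\omega_{\alpha\beta}=(\sqrt nW_{\alpha\beta})_W$ and $\psi$ is a coordinate of $\omega$ times a coordinate of $b$.

**Setup 5.2.** 1) The $\omega_{\alpha\beta}$ are iid with law $\nu$. 2) The slices of the initial vectors are iid copies of a Gaussian vector, independent of the weights. 3) Each initial scalar satisfies $n^{1/2-\epsilon}(\theta-\mathring\theta)\to0$ a.s. for all $\epsilon>0$, with $\mathring\theta$ deterministic.

### 5.2 THE MASTER THEOREM

Number the WEIGHTSUM lines $y_1,\dots,y_T$, and write $s\sim t$ if lines $s$ and $t$ have the same orientation. Abbreviate $\psi_t(\omega,Z^{\mathbf x},Z'^{\mathbf x};\mathring\Theta)$ to $\psi_t(\omega,Z,Z')$, and put
$$K_{st}(Z)=\mathbf 1_{s\sim t}\,\mathbb E'[\psi_s(\omega,Z,Z')\psi_t(\omega,Z,Z')].$$

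**Definition 5.3.** Initial variables have the limits in Setup 5.2. The others are defined recursively.

- **ZTENSOR:** $Z^x=\mathbb E[\psi(Z^{\mathbf x},Z_1^{\mathbf x},\dots,Z_r^{\mathbf x};\mathring\Theta)\mid Z]$, where the $Z_j$ are independent copies of $Z$. For TENSORMOMENT, $\mathring\theta$ is the full expectation.
- **ZWEIGHTSUM:** $Z^{y_t}=\hat Z_t+\dot Z_t$, with the two terms as follows.
- **ZHAT:** $\hat Z_t=G_t(Z^{\mathbf x})$. The $G_t$ are continuous, centered, jointly Gaussian fields, independent of the initial variables, with
$$\mathbb E\,G_s(a)G_t(\tilde a)=\mathbf 1_{s\sim t}\,\mathbb E'[\psi_s(\omega,a,Z')\psi_t(\omega,\tilde a,Z')].$$
- **ZDOT:** Let $I=\{s<t:s\not\sim t\}$ and $\lambda=K_{II}(Z)^+\hat Z_I$, where $+$ is the pseudoinverse. Let $\lambda'$ be the same quantity for $Z'$. Then
$$\dot Z_t=\mathbb E'\Big[\psi_t(\omega,Z,Z')\sum_{s\in I}\lambda'_s\,\psi_s(\omega,Z',Z)\Big].$$

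For MATMUL lines the fields are constant in $a$ and $K$ is deterministic. ZHAT is then the rule of LY, and ZDOT is the pseudoinverse formula in their Remark A.2.

**Assumption 5.4.** Let $\mathcal E(\omega)\ge1$ have all moments under $\nu$. We use one of two hypotheses.

**(PL)** TENSOR and TENSORMOMENT functions are pseudo-Lipschitz. WEIGHTSUM functions satisfy, with $u=(a,b,\Theta)$,
$$|\psi(\omega,0)|\le\mathcal E(\omega),\qquad|\psi(\omega,u)-\psi(\omega,u')|\le\mathcal E(\omega)(1+|u|+|u'|)^C|u-u'|.$$
Call line $t$ *redundant* if $\psi_t(\omega,Z,Z')$ is a.s. a linear combination, with constant coefficients, of the $\psi_s(\omega,Z,Z')$ with $s<t$ and $s\sim t$. We require *nondegeneracy*: for each $t$, with inputs $\mathbf x$, the restriction of $K(Z)$ to the nonredundant lines up to $t$ is a.s. at least $c(1+|Z^{\mathbf x}|)^{-C}I$.

**(R)** For $\Theta$ in any bounded set there are $C,c>0$ such that, for all $\delta\le1$:

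- WEIGHTSUM functions satisfy $|\psi|\le C\mathcal E(\omega)(1+|b|)$ and $\|\operatorname{osc}_\delta\psi(\cdot,a,b;\Theta)\|_{L^2(\nu)}\le C(1+|b|)^C\delta^c$.
- TENSOR functions satisfy $|\psi(a,b_1,\dots,b_r;\Theta)|\le C(1+|a|)\prod_j(1+|b_j|)^2$ and $\operatorname{osc}_\delta\psi\le C(1+|a|+\sum_j|b_j|)^C\delta^c$.
- TENSORMOMENT functions satisfy the same bounds, with $(1+|a|)^2$ allowed in the first.

**Theorem 5.5 (Master Theorem).** *Fix a program initialized by Setup 5.2.*

1. *Under (PL), the limit variables are well defined and have all moments. Every scalar satisfies $n^{1/2-\epsilon}(\theta-\mathring\theta)\to0$ a.s. for all $\epsilon>0$.*
2. *Under (R), the limit variables are well defined and have a moment of some order above two. There is $c>0$ such that every scalar satisfies $n^c(\theta-\mathring\theta)\to0$ a.s.*

If no $\psi_t(\omega,a,b;\mathring\Theta)$ depends on $a$, then $K$ is constant and nondegeneracy holds automatically. This is the case in every NE⊗ORT program. Averages of test functions are TENSORMOMENT lines, so part 1 contains both statements of LY's Theorem 5.4.

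Part 2 allows functions such as $\omega\,\mathbf 1\{|\omega|\,\mathsf s(a,b)>1\}\,b$. The stronger conclusions of part 1 are false in that generality.

**Proposition 5.6.** *(i) For every $D$, some program satisfying (R) has a scalar with $|\theta-\mathring\theta|\ge c\,n^{-2^{-D-1}}$ with probability tending to one. (ii) For every $p>2$, some program satisfying (R) has a vector with $\mathbb E|Z^y|^p=\infty$.*

## 6 PROOF SKETCH

**Core Insight:** Add Gaussian noise to each WEIGHTSUM line and fix a candidate execution. Its likelihood is the density, at one point, of a sum of $n^2$ independent vectors, one per weight. We tilt this sum by the innovations that Definition 5.3 assigns to the candidate. The ZDOT terms then cancel the interaction between rows and columns. What remains of the log-likelihood ratio is a martingale with small increments, plus a controlled error.

**Part 1:** This bound shows that the noisy run obeys the law of large numbers. It also shows that each row of weights concentrates as though it were independent of the run (Proposition A.4).

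**Part 2:** We compare the true run with the noisy one, line by line. A change in the summed argument $b$ is controlled by a union bound over all configurations. A change in the neuron's own argument $a$ is controlled by row concentration. Under (R) the latter estimate deteriorates as the noise shrinks, so we apply it to a second run with much larger noise.

## 7 CONCLUSION

The Master Theorem extends to programs that are nonlinear, and even discontinuous, in their weights. Two limitations remain. We do not know whether part 1 needs nondegeneracy. Part 2 allows only jumps whose location is randomized by a weight, so it does not cover the derivative of ReLU.

## REFERENCES

- Agazzi, Mosig García, Trevisan (2026). Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290.
- Barvinok, Hartigan (2012). An asymptotic formula for the number of non-negative integer matrices with prescribed row and column sums. *Trans. AMS* 364.
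- Ben Arous, Guionnet (1995). Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields* 102.
- Cabana, Touboul (2018). Large deviations for randomly connected neural networks II. arXiv:1601.00985.
- Dandi, Gamarnik, Pernice, Zdeborová (2026). Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573.
- Dembo, Lubetzky, Zeitouni (2021). Universality for Langevin-like spin glass dynamics. arXiv:1911.08001.
- Golikov, Yang (2022). Non-Gaussian Tensor Programs. *NeurIPS*.
- Han (2024). Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
- Hayou, Ton, Doucet, Teh (2021). Robust pruning at initialization. arXiv:2002.08797.
- Javanmard, Montanari (2013). State evolution for general approximate message passing algorithms. arXiv:1211.5164.
- Lee, Ajanthan, Torr (2019). SNIP: Single-shot network pruning based on connection sensitivity. *ICLR*.
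- Littwin, Yang (2023). Adaptive optimization in the ∞-width limit. *ICLR*.
- Lovig, Wang, Fan (2025). On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.
- Mosig García (2026). Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.
- Ossiander (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15.
- Pham, Ta, Tran-Thanh (2026). Pruning at initialisation through the lens of graphon limit. arXiv:2602.06675.
- Sun, Liu, Bair, Kolter (2024). A simple and effective pruning approach for large language models. *ICLR*.
- Wen, Bietti, Ghosh, Misiakiewicz, Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- Yang, Littwin (2023). Tensor Programs IVb. arXiv:2308.01814.
- Zhu, Li (2027). Infinite-width limit of Transformers via Tensor Programs. arXiv:2612.43392.

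---

**Appendix organization.** Appendix A proves Theorem 5.5. Appendix B deduces Theorems 4.1 and 4.2, and Appendix C proves Proposition 5.6.

## A FULL PROOF OF THEOREM 5.5

### A.1 THE LIMIT VARIABLES

We construct the limit line by line. The moments asserted in Theorem 5.5 are established along the way, in Sections A.5 and A.6. Given these moments for earlier lines, $a\mapsto\psi_t(\cdot,a,Z')$ is locally Hölder in $L^2$. Kolmogorov's criterion then gives a continuous version of $G_t$.

An *observation scheme* reveals some initial variables and then finitely many numbers $G_t(a)+\sigma\zeta$ in turn. Each point $a$ is a function of what has been revealed, $\sigma\ge0$, and each $\zeta$ is a fresh standard Gaussian. Given the past, the next point is deterministic and the fields are Gaussian. By induction, the Gaussian regression formulas therefore hold as if all points had been fixed in advance.

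In particular, the standardized innovations form a standard Gaussian vector $\chi$, independent of the revealed initial variables. (An innovation of variance zero is replaced by an independent Gaussian.) For each orientation, the conditional mean of $G_t(a)$ is $\mathbb E'[\psi_t(\omega,a,Z')\,m(\omega,Z')]$. Here $m$ is the combination of the observed functions whose coefficients are $(K+\sigma^2I)^+$ times the observations, $K$ being their Gram matrix. Thus $\mathbb E'm^2\le|\chi|^2$.

Writing $m'$ for the function attached to the copy $Z'$, ZDOT reads
$$\dot Z_t=\mathbb E'[\psi_t(\omega,Z,Z')\,m'(\omega,Z)],\tag{2}$$
with $m'$ of the orientation opposite to $t$.

**Lemma A.1.** *Eq. (2) holds for any scheme that determines the variables read by $\psi_t$ in its argument $b$. Consequently, running other programs alongside does not change a program's limit, and $Z^{y_t}$ is linear in $\psi_t(\omega,Z,Z')$ within each orientation. For a line, or a difference of two lines of the same orientation, with function $\psi$,*
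$$|\hat Z|\le(\mathbb E'\psi^2)^{1/2}|\chi|,\qquad|\dot Z|\le(\mathbb E'\psi^2)^{1/2}\rho,\qquad\rho^2=\mathbb E'[m'(\omega,Z)^2].\tag{3}$$
*Here $\chi$ belongs to the scheme observing all lines, and $\mathbb E\rho^2$ is at most the number of observations.*

*Proof.* Any two schemes are refined by a third, which reveals all initial variables and noises and makes all their observations without noise. By the tower property, the function $m$ of a coarser scheme is the conditional expectation of that of the finer one. So for fixed $a$, the value of $\mathbb E'[\psi_t(\omega,a,Z')m'(\omega,Z)]$ is a.s. the same for all of them. It is continuous in $a$ by Cauchy–Schwarz, so we may substitute $a=Z^{\mathbf x}$.

For the scheme observing all lines, we also have $\hat Z_t=\mathbb E'[\psi_t(\omega,Z,Z')m(\omega,Z')]$. Linearity follows, and Cauchy–Schwarz gives (3). Finally, $\mathbb E\rho^2=\mathbb E\,\mathbb E'm^2$ by Fubini. ∎

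### A.2 REDUCTIONS

**Scalars.** We regard scalars as constant vectors, read through the argument $a$. A TENSORMOMENT line then becomes a TENSOR line. Under (R), we first project $\Theta$ onto the unit ball around $\mathring\Theta$ inside every function. Once the theorem holds for the modified program, these projections are a.s. inactive for large $n$.

**Truncation.** Since $\mathcal E$ has all moments, there is $\ell=n^{o(1)}$ with $\ell\ge\log n$ such that $\nu(\mathcal E>\ell)$ decays faster than any power of $n$. Let $\nu_n=\nu(\cdot\mid\mathcal E\le\ell)$. Resampling the exceptional weights a.s. changes nothing for large $n$, so we may draw the weights from $\nu_n$.

At finite width we subtract from each WEIGHTSUM function its $\nu_n$-mean. This preserves the growth and continuity bounds, with $\mathcal E$ replaced by $C\ell$. For inputs of polynomial size it changes a line by $O(n^{-10})$. Second moments change by $n^{-10}$ times a polynomial in the arguments.

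**The frozen program.** Write the initial vectors as an affine image of a standard Gaussian $y_0\in\mathbb R^d$. By ZTENSOR, $Z^{\mathbf x}=F(y_0,Z^{y_1},\dots,Z^{y_T})$ for a deterministic map $F$ whose scalar coordinates are the constants $\mathring\Theta$. The *frozen program* has state $z=(y_0,y_1,\dots,y_T)$ and only WEIGHTSUM lines, with functions
$$\psi_t(\omega,z,z'):=\psi_t(\omega,F(z),F(z')).$$
These depend only on coordinates before time $t$.

### A.3 HELPER LEMMAS

**Lemma A.2.** *Let $X=\sum_eX^e+N$ be a sum of independent vectors in $\mathbb R^k$, where $k\le Tn$. Let $R\ge\log n$ and $R^8\le\sqrt n$. Assume:*

- *each $X^e$ is supported on a fixed set of at most $T$ coordinates and has entries bounded by $R/\sqrt n$;*
- *each coordinate lies in at most $n$ of these sets;*
- *$N$ is Gaussian with covariance at least $2R^8I/n$;*
- *$\Sigma=\operatorname{Cov}X$ satisfies $\|\Sigma-I\|_{HS}\le R$.*

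*Then, for large $n$, the density of $X$ is at most $(2\pi)^{-k/2}\exp(-\frac12\operatorname{tr}(\Sigma-I)+CR^8)$, with $C=C(T)$.*

*Proof.* Put $s^2=R^8/n$. Split $N=N_0+N_1$ into independent Gaussians with $N_0\sim\mathcal N(0,s^2I)$. We bound the two densities pointwise.

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1/2$. Its rank is at most $4R^2$. The density of $N_1$ is at most $(1+s^{-2})^{2R^2}\le e^{CR^3}$ times that of a Gaussian with the same mean and covariance $\operatorname{Cov}N_1+P$.

The standard Gaussian density $\varphi$ has a majorant with integral at most $1+1/n$ and Fourier support in $[-\log n,\log n]$. To construct it, multiply $\hat\varphi$ by a smooth even cutoff equal to one on half of that interval. The discarded part and its second derivative have $L^1$ norm $o(n^{-3})$. So the resulting function $\varphi_0$ satisfies $|\varphi-\varphi_0|\le n^{-3}/(1+x^2)$. Now add to $\varphi_0$ the function
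$$n^{-2}\Big(\frac{\sin^2x}{x^2}+\frac{\sin^2(x+1)}{(x+1)^2}\Big)\ge\frac{cn^{-2}}{1+x^2}.$$
We use this majorant, rescaled by $s$, in each coordinate of $N_0$.

For a bounded variable $Y$ with independent copy $Y'$, we have $|\mathbb Ee^{iY}|^2=\mathbb E\cos(Y-Y')$. Hence $|\mathbb Ee^{iY}|\le\exp(-\frac12\operatorname{Var}Y+C\|Y\|_\infty^4)$. By Fourier inversion, the density of $X$ is at most
$$\frac{e^{CR^3}}{(2\pi)^k}\int e^{-\frac12u^\top\Sigma'u+f(u)^2}du,\qquad f(u)^2=\frac{CR^4}n\sum_i\min\Big(|u_i|,\frac{\log n}s\Big)^4,$$
where $\Sigma'=\Sigma-s^2I+P\succeq I/4$.

The function $f$ is $(C/R)$-Lipschitz, and $\mathbb Ef(U)^2\le CR^4$ for $U\sim\mathcal N(0,\Sigma'^{-1})$. Gaussian concentration gives $\mathbb Ee^{f(U)^2}\le e^{CR^4}$. The density is thus at most $e^{CR^4}\det(2\pi\Sigma')^{-1/2}$. Finally,
$$\log\det\Sigma'\ge\operatorname{tr}(\Sigma'-I)-C\|\Sigma'-I\|_{HS}^2\ge\operatorname{tr}(\Sigma-I)-CR^8.\qquad∎$$

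**Lemma A.3.** *Fix a family of at most $e^{Cn\log n}$ arrays $(f_{\alpha\beta})$ of bounded $\nu_n$-centered functions, and put $Y_\alpha=n^{-1/2}\sum_\beta f_{\alpha\beta}(\omega_{\alpha\beta})$. Almost surely for large $n$, every array in the family satisfies*
$$\|Y\|^2\le C\log n\cdot\max_\alpha\tfrac1n\textstyle\sum_\beta\|f_{\alpha\beta}\|_\infty^2,\tag{4}$$
$$\|Y\|^2\le C\log n\cdot\big(v+Mn^{-1/2}\max_\alpha|Y_\alpha|\big),\tag{5}$$
*where $v=\max\|f_{\alpha\beta}\|_2^2$ and $M=\max\|f_{\alpha\beta}\|_\infty$ are computed for that array.*

*Proof.* Let $s^2$ be the maximum in (4). The inequalities of Hoeffding and Bernstein give
$$\mathbb Ee^{cY_\alpha^2/s^2}\le2,\qquad\mathbb Ee^{c\min(Y_\alpha^2/v,\ \sqrt n|Y_\alpha|/M)}\le2 .$$
The rows are independent. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$, both exponents sum over $\alpha$ to at most $Cn\log n$ for every array. This gives (4). For (5), note that $Y_\alpha^2$ is at most the displayed minimum times $v+M|Y_\alpha|/\sqrt n$. ∎

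### A.4 NOISY RUNS

Add $\sigma\zeta_t$ to line $t$ of a frozen program, where $0\le\sigma\le1$ and the $\zeta_t$ are fresh standard Gaussian vectors. Let $\mu$ be the limit law of $z$ in this noisy program, and $K(z)$ its Gram matrix. Suppose that, for some $\Lambda\ge2$ and all arguments,
$$|\psi_t|\le C_0\mathcal E(\omega)(1+|z|+|z'|)^{C_0},\qquad K(z)+\sigma^2I\succeq\Lambda^{-1}(1+|z|)^{-C_0}I.\tag{6}$$
No continuity is used in the estimates of this section. Constants do not depend on $\sigma$ or $\Lambda$.

Let $K(z)+\sigma^2I=A(z)A(z)^\top$ be the Cholesky factorization. It does not mix orientations. Define
$$e(\omega,z,z')=A(z)^{-1}\psi(\omega,z,z'),\qquad o_t(z)=\sum_{s<t,\ s\not\sim t}\mathbb E'\big[e_t(\omega,z,Z')\,e_s(\omega,Z',z)\,\chi'_s\big].$$
For the scheme observing $y_0$ and the numbers $\hat Z_t+\sigma\zeta_t$, the innovations are $\chi=A^{-1}(\hat Z+\sigma\zeta)$, and $m=\sum_s\chi_se_s$ within each orientation. Substitute $\psi_t=\sum_rA_{tr}e_r$ in (2). Terms with $s>r$ vanish, because $\chi'_s$ is centered and independent of the other factors. Hence, under $\mu$,
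$$(y_1,\dots,y_T)^\top=A(z)(\chi+o(z)),\qquad(y_0,\chi)\text{ standard Gaussian}.\tag{7}$$

Row $t$ of $A$ and $o_t$ depend only on times before $t$. So (7) defines $\chi$ as a function of $z$, and the density of $\mu$ given $y_0$ is
$$(2\pi)^{-T/2}\det A(z)^{-1}e^{-|\chi(z)|^2/2}.\tag{8}$$
By induction on $t$, the quantities $A^{\pm1}$, $o$, $\chi$ and $e/\mathcal E$ are bounded by $\Lambda^C$ times a fixed polynomial in their arguments, and $|z|\le\Lambda^C(1+|y_0|+|\chi|)^C$. In particular,
$$\|z\|_{L^p(\mu)}\le(\Lambda p)^C\qquad(p\ge2).\tag{9}$$

**Proposition A.4.** *There is $C_1$ with the following property. Assume (6) with $\Lambda=n^\lambda$ and $0<\lambda\le1/(2C_1)$. Run the frozen program at width $n$ with noise variance $\tilde\sigma^2=\max(\sigma^2,\Lambda^{C_1}/n)$. For large $n$, each statement below holds with probability at least $1-e^{-\Lambda}$.*

*(a) $\max_\alpha|z_\alpha|\le\Lambda^C$.*

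*(b) For a fixed polynomially bounded $f$,*
$$\max_\alpha\Big|n^{-r}\sum_{\beta_1,\dots,\beta_r}f(z_\alpha,z_{\beta_1},\dots,z_{\beta_r})-\int f(z_\alpha,\cdot)\,d\mu^{\otimes r}\Big|\le\Lambda^Cn^{-1/2}.$$

*(c) For a fixed row $\alpha$, and bounded $\nu_n$-centered functions $f_\beta$ that may depend on all of $\mathbf z=(z_1,\dots,z_n)$,*
$$\Big|n^{-1/2}\sum_\beta f_\beta(\omega_{\alpha\beta})\Big|\le\Lambda^C\max_\beta\big(\|f_\beta\|_2+n^{-1/2}\|f_\beta\|_\infty\big).$$
*The same holds for a column.*

*Proof.* **Step 1: independent neurons.** Let $f$ be bounded by $\Lambda^C$ times a fixed polynomial. Under $\mu^{\otimes n}$, the difference in (b), for one $\alpha$, has $L^p$ norm at most $(\Lambda p)^Cn^{-1/2}$. Indeed, tuples that repeat an index or contain $\alpha$ form a fraction $O(1/n)$. Given $z_\alpha$, the remaining U-statistic is an average of means of $\lfloor(n-1)/r\rfloor$ iid terms. The Marcinkiewicz–Zygmund inequality and (9) apply to each such mean. By Markov's inequality,
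$$\mu^{\otimes n}\big(\text{the difference exceeds }(\Lambda p)^Cn^{-1/2}\big)\le e^{-p}.\tag{10}$$

**Step 2: a fixed candidate.** Fix a deterministic $\mathbf z$. Index coordinates by $i=(t,\alpha)$, and call $t$ the time of $i$. Write $\chi_i=\chi_t(z_\alpha)$ and $o_i=o_t(z_\alpha)$. Define
$$X_i=n^{-1/2}\sum_\beta e_t(\omega_{\alpha\beta},z_\alpha,z_\beta)+\tilde\sigma\,(A(z_\alpha)^{-1}\zeta_\alpha)_t,$$
with $\omega_{\beta\alpha}$ for column lines. Then $X=\sum_eX^e+N$, where $X^e$ is the contribution of one weight and $N$ is the noise. Each $X^e$ touches exactly one coordinate at each time.

Write $\operatorname{Cov}X=I+D+B$. The matrix $D$ is supported on pairs with the same neuron and orientation. The matrix $B$ is supported on pairs of opposite orientation, which share exactly one weight:
$$B_{(t,\alpha),(s,\beta)}=\tfrac1n\,\nu_n\big[e_t(\cdot,z_\alpha,z_\beta)\,e_s(\cdot,z_\beta,z_\alpha)\big].$$
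Put $\varepsilon_i=\sum_{j\text{ earlier than }i}B_{ij}\chi_j-o_i$.

Both $\varepsilon_i$ and $D_{ij}$, for $j$ no later than $i$, depend only on times before that of $i$. By the definitions of $A$ and $o$, they are differences of the kind in Step 1. The only corrections come from truncation and from $\tilde\sigma^2-\sigma^2\le n^{-1/2}$. So they obey (10), with a constant independent of $C_1$.

For $R\ge\Lambda$, let $\mathcal G_t(R)$ be the event that all coordinates of $\mathbf z$, all $\sqrt n\,\varepsilon_i$ and all $\sqrt nD_{ij}$ up to time $t$ are bounded by $R$. Call $V=\sum_eV_e(\omega_e)$ *admissible* if the sum runs over one row or column and the $V_e$ are centered, with $|V_e|\le1$ and $\nu_nV_e^2\le1/n$. The $V_e$ may depend on $\mathbf z$ up to time $t$.

We claim that there is $C_2\ge1$, independent of $C_1$, such that whenever $R^{C_2}\le\Lambda^{C_1}$,
$$\mathbb E\big[e^V\mathbf 1_{\mathcal A\cap\mathcal G_t(R)}\big]\le e^{R^{C_2}}\mu^{\otimes n}(\mathcal A)^{1/2}\tag{11}$$
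for every admissible $V$ and every event $\mathcal A$ determined by $\mathbf z$ up to time $t$. For $t=0$ this follows from independence. Otherwise, discard the later lines and take $t=T$.

**Step 3: tilting.** Let $p^*$ be the density of $X$ under the law tilted by $e^{\chi\cdot X+V}$. Given the weights and $y_0$, the density of the run is a product of Gaussian densities, one for each line and neuron. Multiply it by $e^V$ and average over the weights at fixed $\mathbf z$. The result is
$$\prod_\alpha\det A(z_\alpha)^{-1}\cdot\mathbb E[e^{\chi\cdot X+V}]\;e^{-\chi\cdot(\chi+o)}\;p^*(\chi+o).\tag{12}$$

On $\mathcal G_T(R)$, the entries of $X^e$ and the numbers $\chi\cdot X^e$ are $O(R^Cn^{-1/2})$. Let $\kappa_{ijk}=\sum_e\mathbb E X_i^eX_j^eX_k^e$. Expand the logarithmic moment generating function of each weight to third order. The error is $O(R^Cn^{-2})$ for an ordinary weight and $O(R^C/n)$ for each of the $n$ weights in $V$. Thus
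$$\log\mathbb Ee^{\chi\cdot X+V}=\tfrac12\chi^\top(I+D+B)\chi+\tfrac16\sum\kappa_{ijk}\chi_i\chi_j\chi_k+O(R^C).$$

Under the tilt the $X^e$ remain independent and $N$ is only shifted. The covariance of $X_i^e$ and $X_j^e$ becomes $\mathbb E[X^e_iX^e_j(1+\chi\cdot X^e)]$, with error $O(R^Cn^{-2})$ for an ordinary weight and $O(R^Cn^{-3/2})$ for a weight in $V$.

So the tilted covariance $\Sigma^*$ differs from $I$ by $O(R^Cn^{-1/2})$ in $O(n)$ entries, and by $O(R^C/n)$ elsewhere. Consequently
$$\|\Sigma^*-I\|_{HS}\le R^C,\qquad\operatorname{tr}(\Sigma^*-I)=\operatorname{tr}D+\sum_{i,k}\kappa_{iik}\chi_k+O(R^C).$$
Also $\operatorname{Cov}N\succeq R^{-C}\Lambda^{C_1}I/n$. For large $C_2$, Lemma A.2 therefore bounds $p^*$, with $R^C$ in place of $R$.

Since $B$ has no entries at equal times, $\frac12\chi^\top B\chi=\chi\cdot(o+\varepsilon)$. This cancels the term $\chi\cdot o$ in (12). Dividing (12) by the product of the densities (8) leaves at most $e^{\mathcal M+R^C}$, where
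$$\mathcal M=\sum_i\varepsilon_i\chi_i+\frac12\sum_{i,j}D_{ij}(\chi_i\chi_j-\delta_{ij})+\frac16\sum_{i,j,k}\kappa_{ijk}\big(\chi_i\chi_j\chi_k-\delta_{ij}\chi_k-\delta_{ik}\chi_j-\delta_{jk}\chi_i\big).$$

**Step 4: the martingale.** No nonzero term of $\mathcal M$ contains two distinct indices of the same time. Group the terms by their latest index, as $\mathcal M=\sum_i\mathcal M_i$. Each $\mathcal M_i$ is a combination of the Hermite polynomials of degrees 1, 2 and 3 in $\chi_i$, with coefficients determined by earlier times.

On $\mathcal G_T(R)$ these coefficients are at most $R^Cn^{-1/2}$, because $\sum_{j,k}|\kappa_{ijk}|\le R^Cn^{-1/2}$. Let $\mathcal C_i$ be the event that this coefficient bound holds for $i$. On $\mathcal G_T(R)$ we also have $|\mathcal M_i|\le1/2$, so
$$\mathbf 1_{\mathcal G_T(R)}e^{2\mathcal M}\le\prod_i\mathbf 1_{\mathcal C_i}(1+2\mathcal M_i+4\mathcal M_i^2).$$
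Every factor is nonnegative. Under $\mu^{\otimes n}$ the $\chi_i$ are independent standard Gaussians. Integrating backward in time bounds the expectation by $(1+R^C/n)^{Tn}$. Cauchy–Schwarz now gives (11).

**Step 5: the good event is likely.** Set $R_0=\Lambda$ and $R_{t+1}=R_t^{C_3}$, with $C_3$ large. Define $C_1$ by $\Lambda^{C_1}=R_T^{C_2}$. Gaussian tails control $\mathcal G_0(R_0)$.

On $\mathcal G_t(R_t)$, the conditions on $\varepsilon$ and $D$ at time $t+1$ concern $\mathbf z$ up to time $t$. We bound their failure probability by (11) with $V=0$ and (10) with $p=10R_t^{C_2}$. Each noiseless sum at time $t+1$, divided by $\pm R_t^C$, is admissible on $\mathcal G_t(R_t)$. So (11) and Markov's inequality bound it, and Gaussian tails bound its noise. For large $C_3$,
$$\mathbb P\big(\mathcal G_t(R_t)\setminus\mathcal G_{t+1}(R_{t+1})\big)\le e^{-2\Lambda}.$$
This proves (a). Then (10) and (11) at time $T$ give (b). For (c), divide the sum by the maximum on the right-hand side, which makes it admissible, and use Markov's inequality with both signs. ∎

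From now on, all finite-width bounds hold almost surely for large $n$, by Borel–Cantelli. We may apply (c) to polynomially many choices at once. For a WEIGHTSUM line we write
$$S(\mathbf a;\mathbf b)_\alpha=n^{-1/2}\sum_\beta\psi(\omega_{\alpha\beta},\mathbf a_\alpha,\mathbf b_\beta).$$
Column lines are treated in the same way.

### A.5 PROOF OF PART 1

By Lemma A.1, a redundant $Z^{y_t}$ is the corresponding combination of earlier ones. Absorb these lines into $F$, and keep only the nonredundant lines in $z$.

We first induct on the lines in the limit. Suppose the earlier coordinates of $z$ have all moments and an everywhere positive density. Then $F$ is pseudo-Lipschitz so far, and $K$ is continuous. The almost sure lower bound on $K$ therefore holds everywhere. Likewise, for $\nu$-almost every $\omega$, each redundancy relation holds for all $z,z'$. Eqs. (7)–(9) with $\sigma=0$ give moments and a positive density for the next coordinate. Thus the limit is well defined, and (6) holds with $\sigma=0$ for all large $\Lambda$.

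Take the run of Proposition A.4 with $\sigma=0$ and small $\lambda$, and put $\mathbf x^*_\alpha=F(z_\alpha)$. We show by induction on the lines that
$$\|\mathbf x-\mathbf x^*\|\le\Lambda^Cn^{-1/2},\tag{13}$$
with $C$ independent of $\lambda$. Setup 5.2 gives the base case. By (a) and (13), all coordinates of $\mathbf x$ and $\mathbf x^*$ are at most $\Lambda^C$.

**TENSOR.** Replacing $\mathbf x$ by $\mathbf x^*$ costs $\Lambda^C\|\mathbf x-\mathbf x^*\|$. By (b), replacing the resulting average by its expectation costs $\Lambda^Cn^{-1/2}$. The result is the new coordinate of $\mathbf x^*$.

**WEIGHTSUM.** Round all arguments to a grid of polynomially small mesh, fine enough to change $S$ by at most $1/n$. There are $e^{O(n\log n)}$ rounded configurations, so (4) gives
$$\|S(\mathbf x;\mathbf x)-S(\mathbf x;\mathbf x^*)\|\le\Lambda^C(\|\mathbf x-\mathbf x^*\|+1/n).$$
Apply (c) to $f_\beta=\psi(\cdot,a,\mathbf x^*_\beta)-\psi(\cdot,a',\mathbf x^*_\beta)$, for all rows and all grid points $a,a'$. This gives the same bound for $\|S(\mathbf x;\mathbf x^*)-S(\mathbf x^*;\mathbf x^*)\|$.

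Finally, $S(\mathbf x^*;\mathbf x^*)$ differs from the new coordinate of $\mathbf x^*$ by the noise of that line. For a redundant line it differs by a fixed combination of earlier noises. In both cases the difference has norm $O(\tilde\sigma)\le\Lambda^Cn^{-1/2}$.

This proves (13). For a scalar it reads $|\theta-\mathring\theta|\le n^{C\lambda-1/2}$, and $\lambda$ is arbitrarily small. ∎

### A.6 PROOF OF PART 2

Now keep all WEIGHTSUM lines in $z$. The map $F$ has linear growth. For $\sigma=n^{-\gamma}$ with small $\gamma>0$, condition (6) holds with $\Lambda=\sigma^{-2}$, and $\tilde\sigma=\sigma$. Let $\mathbf x^\sigma$ be the image under $F$ of this noisy run, and $Z^\sigma$ its limit. Here we write $Z$ for $Z^{\mathbf x}$. Runs at different noise levels share the weights and $y_0$, and Lemma A.1 defines their limits jointly.

**Induction hypothesis.** There is $c_0\in(0,1]$ such that, for every sufficiently small $\gamma$ and all large $n$, the lines so far satisfy
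$$\|\mathbf x-\mathbf x^\sigma\|\le\sigma^{c_0},\qquad\|Z-Z^\sigma\|_2\le\sigma^{c_0}.\tag{14}$$
Setup 5.2 gives the base case. Exponents below do not depend on $\gamma$. Constants and powers of $\ell$ are absorbed by decreasing $c$.

By (14) and (b), $\|\mathbf x\|$ and $\|\mathbf x^\sigma\|$ are bounded. In particular, all coordinates are $O(\sqrt n)$.

**Good and bad neurons.** Let $C_*\ge1$ and $c_*\le1$ be the exponents in (R). Put $\delta=\sigma^{c_0/2}$, and define $R$ by $R^{C_*}\delta^{c_*}=R^{-2}$. Call $\beta$ *good* if $|\mathbf x_\beta|\le R$ and $|\mathbf x_\beta-\mathbf x^\sigma_\beta|\le\delta$. Define the good event for $(Z,Z^\sigma)$ in the same way. We claim
$$\big\|(1+|\mathbf x|+|\mathbf x^\sigma|)\mathbf 1_{\rm bad}\big\|\le\sigma^c,\qquad\big\|(1+|Z|+|Z^\sigma|)\mathbf 1_{\rm bad}\big\|_2\le\sigma^c.\tag{15}$$

For another noise level $\tau$ we have
$$|Z|\mathbf 1_{|Z|>R}\le2|Z-Z^\tau|+2|Z^\tau|\mathbf 1_{|Z^\tau|>R/2}.$$
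By (14) and (9), its $L^2$ norm is at most $2\tau^{c_0}+\tau^{-C}/R$. Taking $\tau$ to be a small power of $1/R$ makes this at most $R^{-c}$. This also shows that $Z$ has a moment of order above two. The same tail bound holds for $\mathbf x$, using (a).

The set where the two versions differ by more than $\delta$ has mass at most $\delta^2$. Its part with $|Z|\le R$ contributes $O(R\delta+\sigma^{c_0})$, and likewise for $\mathbf x$. This proves (15).

**TENSOR.** Pass from the true line to the frozen one in three moves:

1. Replace $\mathbf x$ by $\mathbf x^\sigma$.
2. Replace the average by an expectation over copies of $Z^\sigma$.
3. Replace those copies by copies of $Z$.

The second move costs $\sigma^{-C}n^{-1/2}$ by (b). In the other two, tuples with only good entries contribute $O(R^{-2})$. The remaining tuples contribute $O(\sigma^c)$, by the growth bound and (15). The same splitting compares the new limit variables, which are one function evaluated at $Z$ and at $Z^\sigma$.

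**WEIGHTSUM, changing $b$.** We claim that, simultaneously for all $\mathbf a$ with $\max_\alpha|\mathbf a_\alpha|\le n$,
$$\|S(\mathbf a;\mathbf x)-S(\mathbf a;\mathbf x^\sigma)\|\le\sigma^c.\tag{16}$$
Round all arguments to a grid with polynomially small error $h$, and mark rounded values by tildes. Choose $h$ so that $2h\le\delta$ and $\|\operatorname{osc}_h\psi\|_2\le n^{-10}$ on the relevant range. Set
$$f_{\alpha\beta}=\psi(\cdot,\tilde{\mathbf a}_\alpha,\tilde{\mathbf x}_\beta)-\psi(\cdot,\tilde{\mathbf a}_\alpha,\tilde{\mathbf x}^\sigma_\beta),\qquad f'_{\alpha\beta}=\operatorname{osc}_h\psi(\cdot,\tilde{\mathbf a}_\alpha,\tilde{\mathbf x}_\beta)+\operatorname{osc}_h\psi(\cdot,\tilde{\mathbf a}_\alpha,\tilde{\mathbf x}^\sigma_\beta).$$
Coordinate $\alpha$ in (16) is bounded by the absolute normalized row sums of $f$ and $f'$. Centering $f'$ costs at most $n^{-9}$. These arrays, restricted to arbitrary sets of columns, belong to a fixed family of size $e^{O(n\log n)}$.

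The bad columns contribute at most $C\ell^2\sigma^c$, by (4) and (15). On good columns,
$$|f_{\alpha\beta}|,\ f'_{\alpha\beta}\le4O_{\alpha\beta},\qquad O_{\alpha\beta}=\operatorname{osc}_{2\delta}\psi(\cdot,\tilde{\mathbf a}_\alpha,\mathbf x^\sigma_\beta)\,\mathbf 1\{|\mathbf x^\sigma_\beta|\le R+1\}.$$
By (R), $\|O_{\alpha\beta}\|_2\le CR^{-2}$ and $\|O_{\alpha\beta}\|_\infty\le C\ell R$. These functions depend only on a grid point and the noisy run. Applying (c) to their centered versions, for all rows and grid points, gives for small $\gamma$
$$\tfrac1n\textstyle\sum_\beta O_{\alpha\beta}(\omega_{\alpha\beta})\le CR^{-2}+\sigma^{-C}n^{-1/2}\le CR^{-2}.$$
This bounds $n^{-1/2}\max_\alpha|Y_\alpha|$ in (5). So the squared contribution of the good columns is at most $C\log n\,(R^{-4}+\ell/R)$. This proves (16).

**WEIGHTSUM, changing $a$.** Let $\tau\ge\sigma$ be a fixed positive power of $\sigma$. By (a), $\max_\beta|\mathbf x^\tau_\beta|\le\tau^{-C}$. Apply (c) in the run $\tau$ to the differences between two grid values of $a$. Apply it also to the centered oscillations that bound the rounding errors. By (R), this gives
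$$|S(\mathbf a;\mathbf x^\tau)_\alpha-S(\mathbf a';\mathbf x^\tau)_\alpha|\le\tau^{-C}\big(\min(1,|\mathbf a_\alpha-\mathbf a'_\alpha|)^{c_*}+n^{-1/2}\big)$$
whenever $|\mathbf a_\alpha|,|\mathbf a_\alpha'|\le n$. With (14),
$$\|S(\mathbf x;\mathbf x^\tau)-S(\mathbf x^\sigma;\mathbf x^\tau)\|\le\tau^{-C}\sigma^c.\tag{17}$$

Now pass along the chain
$$S(\mathbf x;\mathbf x),\quad S(\mathbf x;\mathbf x^\tau),\quad S(\mathbf x^\sigma;\mathbf x^\tau),\quad S(\mathbf x^\sigma;\mathbf x),\quad S(\mathbf x^\sigma;\mathbf x^\sigma).$$
By (16) at levels $\tau$ and $\sigma$, and by (17), the new line satisfies
$$\|y-y^\sigma\|\le3\tau^c+\tau^{-C}\sigma^c+C\sigma.$$
Taking $\tau$ to be a small enough power of $\sigma$ gives the first half of (14), with a smaller exponent.

**WEIGHTSUM in the limit.** Append the five sums of the chain as lines of the joint program. We prove (16) and (17) for their limits.

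Splitting $Z'$ into its good and bad events gives, uniformly in $a$,
$$\|\psi(\omega,a,Z')-\psi(\omega,a,Z'^\sigma)\|_2\le CR^{-2}+C\sigma^c.$$
With (3), this is the limit form of (16).

For (17), put $\Delta^2=\mathbb E'[(\psi(\omega,Z,Z'^\tau)-\psi(\omega,Z^\sigma,Z'^\tau))^2]$. By (R), (9) and (14), $\|\Delta\|_4\le\tau^{-C}\sigma^c$. The argument $b$ is determined by the noisy scheme of the run $\tau$. Lemma A.1 therefore lets us take $m'=\sum_s\chi'_se_s$ from that scheme, and then $\|\rho\|_4\le\tau^{-C}$. By (3) and Hölder's inequality, the difference of the two limits has $L^2$ norm at most $\tau^{-C}\sigma^c$.

The same chain now gives the second half of (14), completing the induction. The scalar coordinates of $\mathbf x^\sigma$ are the constants $\mathring\theta$, so $|\theta-\mathring\theta|\le n^{-\gamma c_0}$. ∎

## B PROOFS OF THEOREM 4.1 AND THEOREM 4.2

Take $\vartheta=n^{-1/2}$ as an initial scalar, with limit zero. Activations, products with $\phi'$, outputs and loss derivatives are TENSOR or TENSORMOMENT lines satisfying both sets of bounds in Assumption 5.4. It remains to express multiplication by a trained matrix; transposes are symmetric. Let $b_0$ be the coordinate of $b$ holding the multiplied vector, and let $U=-\sum_{s<t}Q_s$ be the accumulated update.

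### B.1 PROOF OF THEOREM 4.1

Put $\bar U=\mathbb E_\omega U$. The product is the sum of three lines: a WEIGHTSUM with function $w^lb_0$, a TENSOR with function $\bar Ub_0$, and a WEIGHTSUM with function $\vartheta(U-\bar U)b_0$. At $\vartheta=0$ the last one vanishes, so (PL) holds. The remaining calculus is that of the Gaussian program with updates $\bar Q_t$. Apply part 1 of Theorem 5.5. ∎

### B.2 PROOF OF THEOREM 4.2

Put $\bar M=\mathbb E_wM$. The three lines now have functions $wMb_0$, $\bar MUb_0$ and $\vartheta U(M-\bar M)b_0$. The first is centered by symmetry. Since $1/|w|$ has a bounded density, $\bar M$ is Lipschitz, and $M$ changes within a $\delta$-ball with probability $O(\delta)$. So the first two lines satisfy (R).

In the third line, project $a$ inside $U$ onto the ball of radius $\vartheta^{-2}$, and give the line the value zero at $\vartheta=0$. For $\delta\le\tau\le1$, the oscillation of $\vartheta U$ is $O(\tau)$ when $|\vartheta|\le2\tau$. Otherwise it is at most $C\tau^{-C}(1+|b|)^C\delta$. Taking $\tau=\delta^{1/(C+1)}$ verifies (R).

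Part 2 of Theorem 5.5 now applies. It also shows that $\|\mathbf x\|$ stays bounded, so the projection is a.s. inactive for large $n$.

For $L=2$ there are no column lines, so $\dot Z=0$. Gaussian regression on the first observation $H$ gives the stated initial law, and ZTENSOR gives the recursion. ∎

## C PROOF OF PROPOSITION 5.6

**(i)** Let $\omega=(s_j,u_j)_{j\le D}$ consist of independent symmetric signs $s_j$ and uniform variables $u_j$ on $[0,1]$. Start from $\theta_0=n^{-1/2}$. Let line $j$ have function $s_j\mathbf 1\{u_j<\theta_{j-1}\}$, and set $\theta_j=\frac1n\sum_\alpha|y_{j,\alpha}|$. Then (R) holds and every $\mathring\theta_j$ is zero.

Given $\theta_{j-1}=\theta\in[1/n,1]$, the $y_{j,\alpha}$ are iid with variance $\theta$ and fourth moment at most $4\theta^2$. Their mean absolute value therefore lies in $[\sqrt\theta/2,\sqrt\theta]$. By Chebyshev's inequality, $\theta_j\in[\sqrt\theta/4,2\sqrt\theta]$ with probability tending to one. Iterating $D$ times proves (i).

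**(ii)** Let $\omega$ be standard Gaussian. Apply the Gaussian distribution function to an initial vector to get a vector $u$ with uniform entries. Let $y_1$ be the row line with function $\omega(a^k-b)_+$, applied to $u$ and with arguments clipped to $[0,1]$. Let $y_2$ be the column line with function $\omega\,\eta(b)$, applied to $y_1$, where $\eta(b)=\operatorname{sgn}(b)\min(|b|,1)^h$ and $0<h<1$. Then (R) holds.

Write $u$ also for the limit variable. We have $Z^{y_1}=\varsigma\chi$, with $\varsigma^2=u^{3k}/3$ and $\chi$ standard Gaussian. The variable $\hat Z_2$ is Gaussian, and
$$\dot Z_2=\mathbb E'\big[\eta(\varsigma'\chi')\,\chi'\,(u'^k-u)_+/\varsigma'\big].$$
The integrand is nonnegative, and $\mathbb E[\eta(\varsigma'\chi')\chi'\mid u']\ge c\,\varsigma'^h$. For $u<1/3$, restricting to $u'^k\in[2u,3u]$ gives
$$\dot Z_2\ge c\,u^{-1/2+3h/2+1/k}.$$
For small $h$ and large $k$, this has infinite $p$-th moment. ∎
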